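\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Cx}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\Alg}{\mathcal A_\sigma}
\newcommand{\silu}{\operatorname{SiLU}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\artanh}{\operatorname{artanh}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Neural Approximation with Tanh and SiLU:\\
Bounded Weights and Poly-Log-Log Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
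\maketitle

\begin{abstract}
A network with a smooth activation can multiply by taking a finite
difference, but its weights then grow with the accuracy. Huang and Zhang
designed an activation for which bounded weights and size
\(O(\log\log(1/\eps))\) suffice. We show that, up to a change of exponent,
the same is true of the hyperbolic tangent, the logistic sigmoid, and SiLU.

First, we construct networks with skip connections and weights in
\([-1,1]\) that multiply with error \(\eps\). Their size is
\(O((\log\log(1/\eps))^2)\) for tanh and the sigmoid, and
\(O((\log\log(1/\eps))^3)\) for SiLU, in place of a power of
\(\log(1/\eps)\). The same bounds hold for every fixed rational function
away from its poles. Two further factors of \(\log\log(1/\eps)\) give every
elementary function away from its singularities. Second, we prove that
multiplication requires size \(\Omega((\log\log(1/\eps))^{1/2})\) at any
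depth, and size \((\log(1/\eps))^{1/2-o(1)}\) with one hidden layer.
Composition thus reduces the cost of multiplication exponentially for
these activations.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Most constructive results in neural approximation begin with a network
that approximates \(x^2\). Products, polynomials, and smooth functions
are assembled from it, so its cost enters every subsequent estimate.
For ReLU networks this cost is of order \(\log(1/\eps)\)
\cite{Yarotsky}. For a smooth activation \(\sigma\) with
\(\sigma''(c)\neq0\), one usually takes
\begin{equation}
 x^2\approx\frac{\sigma(c+tx)-2\sigma(c)+\sigma(c-tx)}{t^2\sigma''(c)},
 \qquad t\to0;
 \label{eq:difference}
\end{equation}
see \cite{Pinkus}, and \cite{DeRyck,Ayena} for tanh and SiLU. If the
weights must remain bounded, the factor \(t^{-2}\) has to be produced by
repeated doubling, and the size is again of order \(\log(1/\eps)\). What
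is the true cost of multiplication with a standard activation and bounded
weights?

Huang and Zhang \cite{HZ} showed that the answer can be far smaller for a
suitably designed activation. They study the equation
\(f=\alpha\varphi+\beta f\circ\varphi\), which expands \(f\) into a
weighted sum of the iterates of \(\varphi\) with remainder
\(\beta^Lf\circ\varphi^{\circ L}\). Solving it for \(\varphi\) when
\(f(x)=x^2\) leads them to the activation
\(\psi(t)=\sqrt{1+(t_+)^2}-1\), and to bounded-weight networks of size
\(O(\log\log(1/\eps))\). In that construction the activation is derived
from the target.

Here the activation is prescribed. We consider
\[
 \tanh z,\qquad s(z)=\frac1{1+e^{-z}},\qquad \silu(z)=z\,s(z),
\]
in the network model of \cite{HZ}, with all weights and biases in
\([-1,1]\). Let \(S_\sigma(\eps)\) be the least size of such a network
that approximates \(xy\) on \([-1,1]^2\) with error \(\eps\).
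Theorems~\ref{thm:product} and~\ref{thm:lower} give, for small \(\eps\),
\begin{equation}
 c\Bigl(\log\log\frac1\eps\Bigr)^{1/2}
 \leq S_\sigma(\eps)\leq
 C\Bigl(\log\log\frac1\eps\Bigr)^{\nu},
 \qquad
 \nu=\begin{cases}2,&\sigma=\tanh\text{ or }s,\\
                  3,&\sigma=\silu.\end{cases}
 \label{eq:main}
\end{equation}
Theorem~\ref{thm:elementary} extends the upper bound to rational
functions and, with exponent \(\nu+2\), to elementary functions of any
fixed number of variables. Depth is essential: with one hidden layer the
size is at least \((\log(1/\eps))^{1/2-o(1)}\)
(Proposition~\ref{prop:shallow}). Theorem~\ref{thm:lower} also shows that
the size obtained in \cite{HZ} is of optimal order for \(\psi\).

A bounded-weight network of size \(S\) has Lipschitz constant
\(2^{O(S)}\). At the sizes in \eqref{eq:main} it cannot magnify a signal
by a power of \(1/\eps\), so \eqref{eq:difference} is unavailable. We use
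exact identities instead. For tanh, the addition theorem says that
\(\tanh(y+1)\) is a M\"obius function of \(\tanh y\). For SiLU, we use the
following identity for \(h(z)=z\tanh z=\silu(2z)-z\):
\begin{equation}
 \frac1{h(a+b)-h(a)-h(b)}+\frac1{h(a-b)-h(a)-h(b)}
 =\Bigl(\frac{a}{\sinh2a}+\frac{b}{\sinh2b}\Bigr)^{-1}.
 \label{eq:intro-harmonic}
\end{equation}
Each identity reduces the reciprocal, and hence the square, to inverting a
fixed network.

Newton's method would perform this inversion in few steps, but a Newton
step itself multiplies the residual by an inverse Jacobian.
Proposition~\ref{prop:rigidity} shows that no fixed block can play the
role of such a step. We resolve the difficulty with the equation
\begin{equation}
 e^{-z}=\alpha(z)+\beta(z)e^{-2z},
 \label{eq:doubling}
\end{equation}
in which \(\alpha\) and \(\beta\) are polynomials in translates and
dilates of \(\sigma'\). This is a version of the equation of \cite{HZ}
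with variable weights and the doubling map as generator. It lets a network
multiply a \emph{small} number by an exponential, which is all that the
Newton step for tanh requires. For SiLU the Jacobian has one further
factor. We invert it by solving a second copy of the same equation, whose
Jacobian is handled by a third copy, and so on. Each copy needs only half
as many correct digits as the one before.

Doubly exponential convergence is known for compositions of rational
functions \cite{BNT,GN}. Tang and Townsend \cite[Section~3]{TT} prove that
rational networks approximate standard smooth activations with size
\(O((\log\log(1/\eps))^3)\). In the converse direction they obtain size
\(O(\log^2(1/\eps))\) for a fixed rational target. They also prove a lower
bound \(\Omega(\log(1/\eps))\) under bounded weights, for rational targets
whose poles approach the interval as \(\eps\to0\). For our three
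activations, Theorem~\ref{thm:elementary} improves their converse bound
exponentially, and it shows that the dependence of the target on \(\eps\)
cannot be removed from their lower bound. We know of no earlier bound for
multiplication with these activations and bounded weights that is smaller
than every power of \(\log(1/\eps)\).

Several tools are classical. Updating an approximate inverse Jacobian
along with the solution is the idea of the Newton--Moser method
\cite{Moser,Hald}. The passage from reciprocals to squares is a form of
Hua's identity. Trigonometric functions are obtained from Landen's
transformation, whose use for elementary functions goes back to
\cite{Brent}; see \cite{Borwein}. The lower bound combines Khovanskii's
theorem \cite{Khovanskii}, applied to sigmoid networks in \cite{KM}, with
an argument of Robertson \cite{Robertson}; see also \cite{NPS}.

Section~\ref{sec:corrections} describes the obstruction for fixed blocks
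and constructs the Newton corrections. Section~\ref{sec:product} builds
the multiplication networks, and Section~\ref{sec:elementary} applies them
to rational and elementary targets. Section~\ref{sec:lower} contains the
lower bounds.

\section{Weighted compositions and Newton corrections}
\label{sec:corrections}

We first fix the model and explain why a single repeated block cannot
carry out Newton's method. We then build the corrections from sums of
growing length.

\subsection{The network model and its basic properties}

\begin{definition}[Bounded-weight networks]
A \(\sigma\)-\emph{network} is a finite ordered list of neurons. Each
neuron forms an affine combination of the inputs and the earlier neurons,
called its preactivation. A linear neuron returns this number, and a
nonlinear neuron returns its image under \(\sigma\). The outputs are
affine combinations of the inputs and the neurons. All weights and biases
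lie in \([-1,1]\). The \emph{size} is the number of nonzero weights and
biases.
\end{definition}

After unused neurons are deleted, the number of neurons is at most the
size. Giving each neuron its own layer produces a network in the sense of
\cite[Definition~3.2]{HZ}, with the same size and with depth at most twice
the size. Arithmetic is exact throughout.

A value is doubled by copying it to a linear neuron and adding the copy.
Multiplication by a constant \(\lambda\) therefore costs
\(O(\log(2+|\lambda|))\). In particular, replacing \([-1,1]\) by a larger
fixed interval changes sizes only by a constant factor. Since
\(\tanh z=2s(2z)-1\), tanh and sigmoid networks are equivalent in the same
sense. From now on, unless stated otherwise,
\[
 \sigma\in\{\tanh,\silu\},
\]
and \(\nu\) is as in \eqref{eq:main}. Both activations are real analytic,
with bounded first and second derivatives.

We measure accuracy by a large integer \(m\) and put
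\[
 \eps_m=\exp(-2^m).
\]
The letter \(C\) denotes a constant, independent of \(m\) and of the
inputs, that may increase from line to line. Since
\(\eps_{m+1}=\eps_m^2\), an error bound \(C^{m^2}\eps_m\) becomes
\(\eps_m\) when \(m\) is replaced by \(m+1\). We use this without further
comment. All our Newton iterations are controlled by the next lemma.

\begin{lemma}[Perturbed quadratic convergence]
\label{lem:quadratic}
Let \(\Gamma\geq1\) and \(12\Gamma^2\eps_m\leq1\). Let
\(E_0,\ldots,E_m\geq0\) satisfy \(E_0\leq1/(6\Gamma)\), and suppose that
\[
 E_{j+1}\leq\Gamma(E_j^2+\eps_m)
 \quad\text{whenever }j<m\text{ and }E_j\leq1/(6\Gamma).
\]
Then \(E_j\leq1/(6\Gamma)\) for all \(j\), and \(E_m\leq2\Gamma\eps_m\).
\end{lemma}

\begin{proof}
The numbers \(d_j=2\Gamma E_j\) satisfy
\(d_{j+1}\leq\max\{d_j^2,4\Gamma^2\eps_m\}\) whenever \(d_j\leq1/3\). By
induction, \(d_j\leq\max\{3^{-2^j},4\Gamma^2\eps_m\}\leq1/3\).
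\end{proof}

\subsection{The fixed-block bottleneck}

At a regular solution, a Newton map has zero derivative with respect to
the unknowns. A fixed network with this property can produce only very
special limits.

\begin{proposition}[Rigidity of fixed blocks]
\label{prop:rigidity}
Let \(G:\R\times\R^r\to\R^r\) and \(H:\R\times\R^r\to\R\) be
\(\sigma\)-networks. Let \(Y\) be continuous on an open interval \(I\).
Suppose that \(Y(x)=G(x,Y(x))\) and that \(D_YG(x,Y(x))\) is nilpotent for
every \(x\in I\). Then \(H(x,Y(x))\) extends to a Lipschitz real analytic
function on \(\R\). In particular, it is none of \(x^2\), \(1/x\), and
\(\artanh x\).
\end{proposition}

\begin{proof}
By the implicit function theorem, \(Y\) is analytic on \(I\) and
\[
 Y'=(\mathrm{Id}-D_YG)^{-1}\partial_xG
   =\sum_{j=0}^{r-1}(D_YG)^j\,\partial_xG .
\]
The last expression is bounded and analytic on all of \(\R\times\R^r\),
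because \(\sigma'\) is bounded. The solution of this differential equation
therefore extends to a Lipschitz analytic map on \(\R\). The network \(H\)
is also Lipschitz and analytic.
\end{proof}

\subsection{Multipliers from the doubling map}

A Newton correction has the form \(a(p)\delta\), where \(p\) is the
current point and \(\delta\) is the residual. An error of order
\(\delta^2\) in this product does not affect quadratic convergence.

\begin{definition}[Multipliers]
A continuous function \(a\) on a compact set \(K\subset\R^d\) is a
\emph{multiplier} if there are \(\sigma\)-networks \(M_m\) of size
\(O(m)\) such that, for all \(p\in K\) and \(\delta\in\R\),
\begin{equation}
 |M_m(p,\delta)|\leq C^m|\delta|,\qquad
 |M_m(p,\delta)-a(p)\delta|\leq C^m(|\delta|+\eps_m)|\delta|.
 \label{eq:multiplier}
\end{equation}
\end{definition}

The multipliers on \(K\) form an algebra. Indeed, if \(M_m\) and \(M_m'\)
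belong to \(a\) and \(a'\), then \(M_m+M'_m\) and
\(M_m(p,M'_m(p,\delta))\) satisfy \eqref{eq:multiplier} for \(a+a'\) and
\(aa'\). Affine substitutions in \(p\) also preserve multipliers. A matrix
of multipliers is applied to a vector \(\delta\) entry by entry, with the
same bounds.

Let \(\Alg\) be the real algebra of functions on \(\R\) generated by the
constants and the functions \(z\mapsto\sigma'(\lambda z+b)\), where
\(\lambda,b\in\R\). Its elements are bounded. For every \(a\in\Alg\) there
is a \emph{fixed} network \(N_a\) with
\begin{equation}
 |N_a(z,\delta)|\leq C|\delta|,\qquad
 |N_a(z,\delta)-a(z)\delta|\leq C\delta^2
 \qquad(z,\delta\in\R).
 \label{eq:fixed}
\end{equation}
For a generator, take \(\sigma(\lambda z+b+\delta)-\sigma(\lambda z+b)\).
Sums and products are treated as above. The next lemma passes from
\(\Alg\) to weighted sums of iterates.

\begin{lemma}[Weighted iterates]
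\label{lem:iterates}
Let \(f\) be continuous on \((0,\infty)\), with
\(f(z)=f_\infty+O(e^{-z})\) as \(z\to\infty\). Suppose that
\[
 f(z)=\alpha(z)+\beta(z)f(2z),\qquad z>0,
\]
for some \(\alpha,\beta\in\Alg\). Then \(f\) is a multiplier on every
compact set \(K\subset(0,\infty)\).
\end{lemma}

\begin{proof}
Put \(b_j=\prod_{i<j}\beta(2^iz)\), so that \(|b_j|\leq C^j\). Iterating
the equation gives the exact remainder identity
\[
 f(z)=\sum_{j<J}b_j\,\alpha(2^jz)+b_Jf(2^Jz).
\]
Choose \(J=m+O(1)\) with \(2^J\min K\geq2^m\), and define
\[
 w_0=\delta,\qquad w_{j+1}=N_\beta(2^jz,w_j),\qquad
 M_m(z,\delta)=\sum_{j<J}N_\alpha(2^jz,w_j)+f_\infty w_J .
\]
The arguments \(2^jz\) are computed by successive doubling, so the size is
\(O(J)\). By \eqref{eq:fixed}, \(|w_j|\leq C^j|\delta|\) and
\[
 |w_{j+1}-b_{j+1}\delta|\leq Cw_j^2+C|w_j-b_j\delta|.
\]
Hence \(|w_j-b_j\delta|\leq C^j\delta^2\), with a larger constant.
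Consequently \(|M_m|\leq C^J|\delta|\) and
\[
 |M_m(z,\delta)-f(z)\delta|
 \leq C^J\delta^2+|b_J|\,|f(2^Jz)-f_\infty|\,|\delta|
 \leq C^J(|\delta|+\eps_m)|\delta|.\qedhere
\]
\end{proof}

\begin{lemma}[Doubling equation]
\label{lem:doubling}
There are \(\alpha,\beta\in\Alg\) such that \eqref{eq:doubling} holds for
all \(z\in\R\).
\end{lemma}

\begin{proof}
For tanh, take \(\alpha=\beta=\frac12\sech z\). This function belongs to
\(\Alg\) because \(\sigma'=\sech^2\) and
\[
 \sech z=\sech^2z+\tfrac12\sech^2(z/2)\,(1-\sech^2z).
\]

For SiLU, differentiation gives \(\sigma'(-t)=v(1+v-t)/(1+v)^2\) with
\(v=e^{-t}\). Put \(u=e^{-z}\) and \(A_b=\sigma'(-z-b)\) for
\(b=0,1,\ldots,4\). Taking \(t=z+b\) and rearranging, we obtain
\begin{equation}
 e^{-b}(A_b-1)\,u^2+\ell_b\,u+e^{b}A_b=-zu,
 \qquad \ell_b:=2A_b-1+b.
 \label{eq:five}
\end{equation}
The right-hand side does not depend on \(b\). We seek a combination of the
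differences of these equations in which \(u\) has coefficient one.

Let \(V\) be the set of all \(A\in\Cx^5\) for which there is
\([\xi:\eta]\in\mathbb P^1(\Cx)\) such that the five numbers
\[
 e^{-b}(A_b-1)\xi^2+(2A_b-1+b)\xi\eta+e^bA_b\eta^2
\]
coincide. Projection along \(\mathbb P^1\) preserves Zariski closed sets,
so \(V\) is an algebraic set. By \eqref{eq:five}, it contains the point
\(A(z)\) for every real \(z\).

The set \(V\) does not meet the line \(\ell_0=\cdots=\ell_4\). Indeed, on
this line \(A_b=\lambda-b/2\) for some \(\lambda\in\Cx\). A common point
would give a sequence
\[
 b\longmapsto
 \xi^2e^{-b}(\lambda-1-b/2)+\eta^2e^b(\lambda-b/2)-\text{constant}
\]
that vanishes for \(b=0,\ldots,4\). The sequence satisfies a linear
recurrence of order five with constant coefficients, so it vanishes for
all integers \(b\geq0\). The coefficients of \(be^{-b}\) and \(be^b\) then
give \(\xi=\eta=0\), which is impossible.

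By Hilbert's Nullstellensatz, there are polynomials \(\gamma_b\) with
\(\sum_{b=1}^4\gamma_b(A)(\ell_b-\ell_0)=1\) on \(V\). At the real points
\(A(z)\), this identity persists when the coefficients of each
\(\gamma_b\) are replaced by their real parts. Subtract equation
\eqref{eq:five} with index \(0\) from the one with index \(b\), multiply
by \(\gamma_b(A(z))\), and sum over \(b\). The result is
\(u=\alpha+\beta u^2\), where \(\alpha\) and \(\beta\) are real
polynomials in \(A_0,\ldots,A_4\).
\end{proof}

\begin{proposition}[Hyperbolic multipliers]
\label{prop:hyperbolic}
Let \(\ell\) be an affine function on a compact set \(K\subset\R^d\). Then
\(e^{\ell}\), \(\sinh\ell\), and \(\cosh\ell\) are multipliers on \(K\).
If \(\ell>0\) on \(K\), so are \(1/\sinh\ell\) and \(1/\cosh\ell\).
\end{proposition}

\begin{proof}
By Lemmas~\ref{lem:iterates} and~\ref{lem:doubling}, \(e^{-z}\) is a
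multiplier on compact subsets of \((0,\infty)\). Writing
\(e^\ell=e^be^{-(b-\ell)}\) with \(b\) large proves the first assertion.
For \(f(z)=1/(1-e^{-z})\), equation \eqref{eq:doubling} and the relation
\(e^{-2z}f(2z)=f(2z)-1\) give
\[
 f(z)=(1+e^{-z})f(2z)=-\beta(z)+\bigl(1+\alpha(z)+\beta(z)\bigr)f(2z).
\]
Thus Lemma~\ref{lem:iterates} applies to \(f\) as well. Finally,
\(1/\sinh\ell=2e^{-\ell}f(2\ell)\) and
\(1/\cosh\ell=2\sinh\ell/\sinh2\ell\).
\end{proof}

\section{Multiplication with a standard activation}
\label{sec:product}

The main step is to approximate a reciprocal on a short interval. The
interval may shrink with \(m\), since rescaling by \(C^{m^2}\) costs only
\(O(m^2)\) and has a negligible effect on \(\eps_m\).

\begin{proposition}[Local reciprocal]
\label{prop:reciprocal}
There is a constant \(C_0\geq2\) such that, for all large \(m\), some
\(\sigma\)-network \(\mathcal R_m\) of size \(O(m^\nu)\) satisfies
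\[
 \Bigl|\mathcal R_m(x)-\frac1{1+x}\Bigr|\leq C_0^{m^2}\eps_m,
 \qquad |x|\leq C_0^{-m^2}.
\]
\end{proposition}

\subsection{Inverting the hyperbolic tangent}

\begin{proof}[Proof of Proposition~\ref{prop:reciprocal} for tanh]
By Proposition~\ref{prop:hyperbolic}, \(\cosh^2y\) is a multiplier on
\([-1,1]\). With the corresponding networks \(M_m\), set
\[
 y_0=0,\qquad y_{j+1}=y_j+M_m(y_j,\,t-\tanh y_j),\qquad 0\leq j<m.
\]
This is a network of size \(O(m^2)\) with input \(t\). Let
\(|t|\leq1/2\) and \(E_j=|y_j-\artanh t|\). If \(E_j\leq1/6\), then
\(y_j\in[-1,1]\), the residual has modulus at most \(E_j\), and Taylor's
formula gives
\[
 y_j+(t-\tanh y_j)\cosh^2y_j=\artanh t+O(E_j^2).
\]
By \eqref{eq:multiplier}, \(E_{j+1}\leq\Gamma(E_j^2+\eps_m)\) with
\(\Gamma=C^m\). For \(|t|\leq1/(12\Gamma)\), Lemma~\ref{lem:quadratic}
gives \(E_m\leq2\Gamma\eps_m\). With \(c=\tanh1\), one more neuron
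computes
\[
 \tanh(y_m+1)=\frac{t+c}{1+ct}+O(\Gamma\eps_m)
 =\frac1c-\frac{1-c^2}{c}\cdot\frac1{1+ct}+O(\Gamma\eps_m).
\]
Take \(t=x/c\) and apply a fixed affine map to the output.
\end{proof}

\subsection{A harmonic-mean identity for SiLU}

Throughout this subsection \(\sigma=\silu\). Put
\[
 h(z)=z\tanh z=\sigma(2z)-z,\qquad k(z)=z\coth z .
\]
Then \(h\) is a fixed network and \(h'\in\Alg\). The relation
\(2\coth2z=\coth z+\tanh z\) gives \(k(2z)=k(z)+h(z)\), and hence
\begin{equation}
 k(z)=2^Jz-\sum_{j<J}h(2^jz)+\bigl(k(2^Jz)-2^Jz\bigr).
 \label{eq:k}
\end{equation}
For \(t>0\) we have \(0\leq k(t)-t=te^{-t}/\sinh t\leq e^{-t}\). Dropping
the last term of \eqref{eq:k}, with \(J=m+O(1)\), therefore approximates
\(k\) on any compact subset of \((0,\infty)\) with error \(\eps_m\) and
size \(O(m)\).

For \(p=(a,b)\) with \(a>b>0\), define
\[
 \begin{aligned}
 Q_\pm&=h(a\pm b)-h(a)-h(b),&\qquad Q&=(Q_+,Q_-),\\
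 P&=k(a)-h(a)+k(b)-h(b),&\qquad \Delta&=k(2b)-k(2a),
 \end{aligned}
\]
and \(\tau=\tanh a\tanh b\in(0,1)\). The map \(Q\) is a fixed network,
while \(P\) and \(\Delta\) are approximated through \eqref{eq:k}. Note that
\(P=2a/\sinh2a+2b/\sinh2b>0\). Also \(\Delta\neq0\), because \(k\) is
strictly increasing on \((0,\infty)\).

\begin{lemma}[Harmonic mean and Jacobian]
\label{lem:harmonic}
We have \(Q_\pm=\pm\tau P/(1\pm\tau)\). In particular, \(Q_+\), \(Q_-\),
and \(Q_++Q_-\) do not vanish, and
\begin{equation}
 \frac1{Q_+}+\frac1{Q_-}=\frac2P,
 \qquad
 \frac{Q_-}{Q_+}=-\frac{1+\tau}{1-\tau}.
 \label{eq:harmonic}
\end{equation}
Moreover,
\begin{equation}
 \det DQ=Q_-\,\Delta\,U,\qquad
 U=\frac{8\tau^2}{(1-\tau)(1+\tau)^2\sinh2a\,\sinh2b}.
 \label{eq:jacobian}
\end{equation}
The functions \(1/U\) and \(Q_-/Q_+\), and the entries of \(DQ\), are
multipliers on compact subsets of \(\{a>b>0\}\).
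\end{lemma}

\begin{proof}
Let \(\mathcal E=a\,\partial_a+b\,\partial_b\). For a positive linear form
\(\ell\), we have \(\mathcal E\log\cosh\ell=h(\ell)\) and
\(\mathcal E\log\sinh\ell=k(\ell)\). Thus \(\mathcal E\tau=\tau P\).
Applying \(\mathcal E\) to the logarithm of
\begin{equation}
 1\pm\tau=\frac{\cosh(a\pm b)}{\cosh a\cosh b}
 \label{eq:units}
\end{equation}
gives the formula for \(Q_\pm\), and \eqref{eq:harmonic} follows. The
first identity in \eqref{eq:harmonic} is \eqref{eq:intro-harmonic}.

Next, \(\partial_a\tau=2\tau/\sinh2a\) and
\(\partial_aP=2(1-k(2a))/\sinh2a\), and likewise for \(b\). Therefore
\[
 \det\frac{\partial(Q_+,Q_-)}{\partial(P,\tau)}
 =-\frac{2P\tau^2}{(1-\tau^2)^2},
 \qquad
 \det\frac{\partial(P,\tau)}{\partial(a,b)}
 =\frac{4\tau\Delta}{\sinh2a\,\sinh2b}.
\]
Multiplying these and substituting \(P=-Q_-(1-\tau)/\tau\) gives
\eqref{eq:jacobian}.

By \eqref{eq:units}, both \(1/U\) and \(Q_-/Q_+\) are constant multiples
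of products of integer powers of \(\sinh\ell\) and \(\cosh\ell\), for
positive linear forms \(\ell\). Proposition~\ref{prop:hyperbolic} applies
to them. The entries of \(DQ\) are linear combinations of functions
\(h'(\ell)\), which are multipliers by \eqref{eq:fixed}.
\end{proof}

On a curve where \(Q_-\) is constant, the only factor of \((DQ)^{-1}\) not
covered by the lemma is \(1/\Delta\). We can compute \(\Delta(p)\) as a
number. If a second point \(p'\) on the curve has \(Q_+(p')\) proportional
to this number, then the multiplier \(Q_-/Q_+\) at \(p'\) supplies the
missing factor. Each point needs just one auxiliary point, so the
auxiliary points form a chain and do not branch.

\begin{proof}[Proof of Proposition~\ref{prop:reciprocal} for SiLU]
\emph{1. The exact chain.}
Let \(p_*=(2,1)\), \((X_*,q)=Q(p_*)\), and \(\kappa=X_*/\Delta(p_*)\). Fix
a closed disc \(\Omega\subset\{a>b>0\}\) about \(p_*\) on which \(Q\) is a
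diffeomorphism onto its image. Define
\[
 T(p)=(\kappa\Delta(p),\,q),\qquad
 W(p,p')=\frac{\kappa}{q^2}\cdot\frac{Q_-(p')}{Q_+(p')}\cdot
         \frac{\operatorname{adj}DQ(p)}{U(p)},
\]
where \(\operatorname{adj}\) denotes the adjugate. By
Lemma~\ref{lem:harmonic}, \(W\) is a smooth matrix of multipliers on
\(\Omega\times\Omega\), and
\begin{equation}
 Q_-(p)=q\ \text{ and }\ Q(p')=T(p)
 \quad\Longrightarrow\quad W(p,p')=DQ(p)^{-1}.
 \label{eq:inverse}
\end{equation}
Given the input \(x\), put \(X=X_*+(X_*+q)x\) and define
\(p_0,\ldots,p_m\in\Omega\) by
\[
 Q(p_0)=(X,q),\qquad Q(p_{i+1})=T(p_i).
\]
Since \(T(p_*)=Q(p_*)\), the map \(Q^{-1}\circ T\) fixes \(p_*\), and it
is Lipschitz near this point. For \(|x|\leq C_0^{-m^2}\) and large \(m\),
the chain is therefore well defined, and
\begin{equation}
 |p_i-p_*|\leq C^{m}C_0^{-m^2},\qquad 0\leq i\leq m.
 \label{eq:chain}
\end{equation}
By \eqref{eq:inverse}, \(W(p_i,p_{i+1})=DQ(p_i)^{-1}\) for \(i<m\). By
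\eqref{eq:harmonic},
\begin{equation}
 P(p_0)=\frac{2Xq}{X+q}=2q-\frac{2q^2}{X_*+q}\cdot\frac1{1+x}.
 \label{eq:readout}
\end{equation}

\emph{2. The network.}
Let \(M_m(p,p';\delta)\) be the multiplier network for \(W\). Let \(T_m\)
be a network of size \(O(m)\) that approximates \(T\) on \(\Omega\) with
error \(\eps_m\). Start from \(p_i^0=p_*\) for \(0\leq i\leq m\). In sweep
\(j=0,\ldots,m-1\), compute successively, for \(i=0,\ldots,m-j-1\),
\[
 p_i^{j+1}=p_i^j+M_m\bigl(p_i^j,p_{i+1}^j;\,\delta_i^j\bigr),
 \qquad
 \delta_i^j=
 \begin{cases}
 (X,q)-Q(p_0^j),&i=0,\\
 T_m(p_{i-1}^{j+1})-Q(p_i^j),&i\geq1.
 \end{cases}
\]
Each sweep shortens the chain by one point. There are \(O(m^2)\) updates
of size \(O(m)\), so the total size is \(O(m^3)\).

\emph{3. Approximation error.}
Put \(E_j=\max_{i\leq m-j}|p_i^j-p_i|\). Fix a sweep \(j\), and write
\(d_i=|p_i^{j+1}-p_i|\) and \(d_{-1}=0\). As long as the points entering
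the \(i\)-th update lie in \(\Omega\),
\[
 \begin{aligned}
 \delta_i^j&=DQ(p_i)(p_i-p_i^j)+O(E_j^2+d_{i-1}+\eps_m),\\
 W(p_i^j,p_{i+1}^j)&=DQ(p_i)^{-1}+O(E_j).
 \end{aligned}
\]
Together with \eqref{eq:multiplier}, these estimates give
\[
 d_i\leq C_1^m\,(d_{i-1}+E_j^2+\eps_m),
\]
where \(C_1\geq1\) does not depend on \(C_0\). Let
\(\Gamma=(2C_1^m)^m\), and suppose that \(E_j\leq1/(6\Gamma)\). For large
\(m\) we have \(12\Gamma^2\eps_m\leq1\), and induction on \(i\) gives
\[
 d_i\leq(2C_1^m)^{i+1}(E_j^2+\eps_m)
 \leq\Gamma(E_j^2+\eps_m)\leq\frac1{6\Gamma}.
\]
By \eqref{eq:chain}, this bound also keeps each new point in \(\Omega\),
as the induction requires. Hence \(E_{j+1}\leq\Gamma(E_j^2+\eps_m)\).

If \(C_0\) is large enough, \eqref{eq:chain} gives
\(E_0\leq1/(6\Gamma)\). Lemma~\ref{lem:quadratic} then yields
\(|p_0^m-p_0|\leq2\Gamma\eps_m\). Evaluate \(P\) at \(p_0^m\) by
\eqref{eq:k}, and solve \eqref{eq:readout} for \(1/(1+x)\) by a fixed
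affine map. The error is \(O(\Gamma\eps_m)\), which is at most
\(C_0^{m^2}\eps_m\) for large \(C_0\).
\end{proof}

\subsection{Squares and products}

\begin{theorem}[Multiplication with bounded weights]
\label{thm:product}
Fix \(R>0\). For all large \(m\), there is a \(\sigma\)-network of size
\(O(m^\nu)\) that approximates \(xy\) on \([-R,R]^2\) with error at most
\(\eps_m\). Consequently, error \(\eps\) is attained with size
\(O((\log\log(1/\eps))^2)\) for tanh and the sigmoid, and with size
\(O((\log\log(1/\eps))^3)\) for SiLU.
\end{theorem}

\begin{proof}
Let \(\Lambda=C_0^{m^2}\), \(|x|\leq1\), and \(t=x/\Lambda\).
Proposition~\ref{prop:reciprocal} gives
\[
 w:=\frac{\mathcal R_m(t)+\mathcal R_m(-t)}2-1
   =\frac{t^2}{1-t^2}+O(\Lambda\eps_m).
\]
For large \(m\) we have \(|w|\leq1/\Lambda\), so the proposition applies
again, and \(\mathcal R_m(w)=1-t^2+O(\Lambda\eps_m)\). Therefore
\[
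 \Lambda^2\bigl(1-\mathcal R_m(w)\bigr)=x^2+O(\Lambda^3\eps_m).
\]
The factor \(\Lambda^2\) costs \(O(m^2)\), so the size is \(O(m^\nu)\).
Products follow from
\(xy=R^2\bigl((\frac{x+y}{2R})^2-(\frac{x-y}{2R})^2\bigr)\). For the last
assertion, take \(m=\lceil\log_2\log(1/\eps)\rceil\).
\end{proof}

\begin{remark}[Skip connections]
For SiLU, the identity \(z=\sigma(z)-\sigma(-z)\) carries a value exactly
through a layer. A network of size \(S\) can thus be rewritten as an
ordinary layered network of size \(O(S^2)\), with weights in \([-1,1]\)
and without linear neurons or skip connections. The size remains
polynomial in \(\log\log(1/\eps)\). For tanh, our construction does rely
on the linear neurons and skip connections of the model.
\end{remark}

\section{Rational and elementary approximation}
\label{sec:elementary}

We now use Theorem~\ref{thm:product} to realize the other basic
operations. One further Newton iteration then treats explicit and implicit
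elementary functions together.

\subsection{Reciprocals, exponentials, and trigonometric functions}

\begin{lemma}[Reciprocal and exponential]
\label{lem:exp}
On compact subsets of their domains, \(1/x\) and \(e^x\) are approximated
with error \(\eps_m\) by \(\sigma\)-networks of size \(O(m^\nu)\).
\end{lemma}

\begin{proof}
Let \(K\subset\R\setminus\{0\}\) be compact. The map
\(y\mapsto y(2-xy)\) replaces the error \(E=|y-1/x|\) by \(|x|E^2\). By the
Weierstrass theorem and Theorem~\ref{thm:product}, a fixed network
approximates \(1/x\) on \(K\) within any prescribed constant. Starting
from such a network, perform \(n=\lceil3\log_2m\rceil\) iterations with
products of accuracy \(\eps_n\). This has size \(O(n^{\nu+1})=O(m)\).
Lemma~\ref{lem:quadratic}, with constant \(\Gamma\), shows that the result
satisfies \(xy-1=O(\eps_n)=O(e^{-m^3})\). Now use
\[
 \frac1x=y\cdot\frac1{1+(xy-1)},
\]
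with two products of accuracy \(\eps_m\) and one copy of
\(\mathcal R_m\).

For tanh, \(e^x=(1+\tanh\frac x2)/(1-\tanh\frac x2)\). For SiLU,
\(e^x=e^b(z/\sigma(z)-1)\) with \(z=b-x\), where the constant \(b\) is
chosen so that \(z\geq1\). Each formula needs one reciprocal and one
product.
\end{proof}

\begin{lemma}[Sine and cosine]
\label{lem:sine}
On each interval \([-R,R]\), the functions \(\sin x\) and \(\cos x\) are
approximated with error \(\eps_m\) by \(\sigma\)-networks of size
\(O(m^{\nu+1})\).
\end{lemma}

\begin{proof}
For \(t>0\) and \(u\in\Cx\), consider the theta series
\[
 A_t(u)=\sum_{n\in\Z}e^{-(u-nt)^2/t},\qquad
 B_t(u)=\sum_{n\in\Z+1/2}e^{-(u-nt)^2/t}.
\]
In a product of two series, replace the indices \((n,n')\) by
\((n+n',n-n')\). This gives the classical duplication formulas
\[
 A_t(u)^2+B_t(u)^2=A_{t/2}(0)A_{t/2}(u),\qquad
 2A_t(u)B_t(u)=B_{t/2}(0)B_{t/2}(u).
\]
Thus \(V_t(u)=(A_t(u)/A_t(0),\,B_t(u)/B_t(0))\) satisfies
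\(V_{t/2}=\Phi_t(V_t)\), where
\[
 \Phi_t(a,b)=\bigl((1-\mu_t)a^2+\mu_tb^2,\;ab\bigr),\qquad
 \mu_t=\frac{B_t(0)^2}{A_t(0)^2+B_t(0)^2}\in(0,1).
\]
Uniformly for \(|\Re u|\leq R\) and \(|\Im u|\leq1\), we have
\begin{equation}
 V_t(u)=
 \begin{cases}
 e^{-u^2/t}(1,\cosh u)+O(e^{-t}),&t\geq1,\\
 (1,1)+O(e^{-1/t}),&t\leq1.
 \end{cases}
 \label{eq:theta}
\end{equation}
The first estimate follows by keeping the terms \(n=0\) and
\(n=\pm\frac12\). The second follows from the Poisson summation formula
\(A_t(u)=\sqrt{\pi/t}\,\sum_{l\in\Z}e^{-(\pi^2l^2-2\pi ilu)/t}\), and the
same formula with signs \((-1)^l\) for \(B_t\), since
\(\pi^2l^2-2\pi|l|\geq3l^2\).

Let \(T=2^m\), \(v=i/(2T)\), and \(\lambda=e^{(2xv+v^2)/T}\), so that
\(|\lambda|\leq1\). By \eqref{eq:theta}, the vectors
\[
 Z_j=\lambda^{2^j}\,V_{T/2^j}(x+v),\qquad 0\leq j\leq2m,
\]
are bounded independently of \(m\). By homogeneity,
\(Z_{j+1}=\Phi_{T/2^j}(Z_j)\). The first and last vectors are
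\[
 Z_0=e^{-x^2/T}\bigl(1,\cosh(x+v)\bigr)+O(\eps_m),\qquad
 Z_{2m}=e^{ix-1/(4T)}(1,1)+O(\eps_m).
\]
Represent complex numbers by their real and imaginary parts. Since \(v\)
is a constant, Theorem~\ref{thm:product} and Lemma~\ref{lem:exp}
approximate \(Z_0\) with error \(O(\eps_m)\). Apply the \(2m\) quadratic
maps, using products of accuracy \(\eps_m\). These maps are uniformly
Lipschitz within distance one of the bounded sequence \((Z_j)\). By
induction, the error at every step is at most \(C^m\eps_m<1\). Multiplying
the first output by \(e^{1/(4T)}\) gives \(e^{ix}\), at the cost of
\(O(m)\) products.
\end{proof}

\subsection{Elementary targets}

\begin{definition}[Elementary functions]
Let \(K\subset\R^d\) be compact. A function on \(K\) is \emph{elementary}
if it is a coordinate of a continuous map \(y:K\to\R^r\) with
\[
 F(x,y(x))=0,\qquad \det D_yF(x,y(x))\neq0\qquad(x\in K).
\]
Here each of the \(r\) components of \(F\) is a real polynomial in the
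variables and in their exponentials, sines, and cosines.
\end{definition}

This class contains every finite expression in arithmetic operations,
real powers, \(\exp\), \(\log\), and the trigonometric functions and their
inverses, provided each operation is applied away from its singularities.
Indeed, one can introduce an unknown and an equation for each operation,
such as \(e^y-u=0\) for \(y=\log u\), and the resulting Jacobian is
triangular. The class also contains the solutions of regular algebraic
systems, the Lambert function away from its branch point, and the solution
of Kepler's equation with eccentricity less than one.

\begin{theorem}[Rational and elementary approximation]
\label{thm:elementary}
Let \(K\subset\R^d\) be compact, and let \(f:K\to\R\) be fixed. As
\(\eps\downarrow0\), there are \(\sigma\)-networks with uniform error at
most \(\eps\) on \(K\) and with the following sizes.
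\begin{enumerate}
\item[(i)] If \(f\) is a finite expression in arithmetic operations and
real exponentials, with no denominator vanishing on \(K\), the size is
\(O((\log\log(1/\eps))^{\nu})\).
\item[(ii)] If \(f\) is elementary, the size is
\(O((\log\log(1/\eps))^{\nu+2})\).
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), the arguments of each operation range over a compact set, and the
operation is Lipschitz on a compact neighborhood of that set. Replace it
there by the network from Theorem~\ref{thm:product} or
Lemma~\ref{lem:exp}. Induction along the expression gives error
\(O(\eps_m)\) and size \(O(m^\nu)\). If sines and cosines also occur,
Lemma~\ref{lem:sine} gives size \(O(m^{\nu+1})\) in the same way.

For (ii), choose \(\rho>0\) such that \(\det D_yF\neq0\) on the compact set
\[
 \mathcal T=\{(x,y):x\in K,\ |y-y(x)|\leq\rho\}.
\]
On \(\mathcal T\), the Newton map \(G(x,y)=y-(D_yF)^{-1}F\) satisfies
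\(|G(x,y)-y(x)|\leq C|y-y(x)|^2\). By Cramer's rule and the preceding
paragraph, a network of size \(O(m^{\nu+1})\) approximates \(G\) on
\(\mathcal T\) with error \(\eps_m\). By the Stone--Weierstrass theorem and
(i), a fixed network approximates \(y(x)\) within any prescribed constant.
Starting from it, apply the approximate Newton map \(m\) times.
Lemma~\ref{lem:quadratic}, with a constant \(\Gamma\geq1/\rho\), gives error
\(O(\eps_m)\). The size is \(O(m^{\nu+2})\).
\end{proof}

\begin{remark}[Comparison of the rates]
In terms of the size \(S\), part (ii) gives error
\(\exp(-2^{cS^{1/(\nu+2)}})\), with an exponent that does not depend on
\(d\). The constants depend on the target. The bound
\(\exp(-cS^{1/d})\) of \cite[Theorem~4.3]{HZ} is slower, but it is uniform
over a class of power series. Part (i) applies in particular to every
fixed rational network whose denominators do not vanish on \(K\).
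\end{remark}

\section{Lower bounds}
\label{sec:lower}

A network for \(xy\) gives one for \(x^2\) at a constant additional cost,
so it suffices to treat the square. A network grows at most linearly, and
its error is therefore large far from the origin. We bound the speed at
which the error can pass from small to large values.

\subsection{Networks of arbitrary depth}

The following lemma uses the argument of Robertson \cite{Robertson}. We
include the proof to record the dependence on \(n\).

\begin{lemma}[Sign changes and growth]
\label{lem:growth}
Let \(g\) be holomorphic near the closed unit disc, and put
\(M(r)=\max_{|z|\leq r}|g(z)|\). If \(\Re g\) changes sign at most \(2n\)
times on the unit circle, where \(n\geq1\), then
\(M(1/2)\leq2^{12n}M(1/8)\).
\end{lemma}

\begin{proof}
Write \(g=\sum a_jz^j\) and \(u(\theta)=\Re g(e^{i\theta})\). Let
\(\theta_1,\ldots,\theta_{2l}\) be the sign changes, with \(l\leq n\). For
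a suitable choice of sign,
\(T(\theta)=\pm\prod_j2\sin((\theta-\theta_j)/2)\) satisfies \(Tu\geq0\).
We have \(T(\theta)=e^{-il\theta}\Pi(e^{i\theta})\), where
\(\Pi(z)=\omega\prod_j(z-e^{i\theta_j})\) and \(|\omega|=1\). The moduli
of the coefficients of \(\Pi\) sum to at most \(4^l\).

Put \(A=\max_{j\leq2l}|a_j|\). The mean of \(Tu\) is at most \(4^lA\).
Since \(Tu\geq0\), all its Fourier coefficients obey the same bound. For
\(j>2l\), the \(j\)-th Taylor coefficient of \(\Pi g\) is twice the Fourier
coefficient of \(Tu\) with index \(j-l\). For \(j\leq2l\), its modulus is
at most \(4^lA\). Hence \(|\Pi g|\leq4^{l+1}A\) on \(|z|\leq1/2\), where
also \(|\Pi|\geq4^{-l}\). Cauchy's inequality gives
\(A\leq8^{2l}M(1/8)\), and so \(M(1/2)\leq2^{10l+2}M(1/8)\).
\end{proof}

We count sign changes by Khovanskii's theorem \cite{Khovanskii}, in the
following one-variable form; see \cite[Section~3]{GV}. Let
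\(f_1,\ldots,f_r\) be real analytic on \(\R\), and suppose that each
\(f_j'(t)\) is a polynomial of degree at most \(D\) in
\(t,f_1(t),\ldots,f_j(t)\). Then a polynomial of degree at most \(D\) in
\(t,f_1(t),\ldots,f_r(t)\) has at most \(2^{r(r-1)/2}D(2D)^r\) simple real
zeros.

\begin{theorem}[Lower bound at any depth]
\label{thm:lower}
Let a network with \(N\geq1\) neurons and with weights and biases in
\([-1,1]\) approximate \(x^2\) on \([-1,1]\) with error \(\eps\). If the
activation is tanh, the sigmoid, or SiLU, then
\[
 \eps\geq\exp\bigl(-2^{CN^2}\bigr).
\]
If the activation is \(\psi(t)=\sqrt{1+(t_+)^2}-1\), then
\(\eps\geq\exp(-2^{CN})\). Here \(C\) is an absolute constant.
\end{theorem}

\begin{proof}
Let \(F\) be the output and \(g(x)=F(x)-x^2\). We begin with
\(\sigma\in\{\tanh,\silu\}\), which also covers the sigmoid.

\emph{1. Holomorphic extension.}
Let \(L\geq1\) bound \(|\sigma'|\) on the strip \(|\Im z|\leq1/2\), and put
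\(\Lambda=(1+L)^N\). Preactivations are real on the real axis. Induction
over the neurons therefore shows that, on \(|\Im x|<1/(2\Lambda)\), each
preactivation is holomorphic, has derivative of modulus at most
\(\Lambda\), and has imaginary part of modulus at most \(1/2\). Also
\(|F(x)|\leq\Lambda(1+|x|)\) on \(\R\), so
\begin{equation}
 |g(x)|\geq1\qquad(x\geq3\Lambda).
 \label{eq:far}
\end{equation}
Set \(\rho=1/(4\Lambda)\).

\emph{2. Sign changes.}
Parametrize a circle of radius \(\rho\) with real center \(x_0\), less one
point, by \(x_0+\rho(1+it)/(1-it)\) for \(t\in\R\). Its real and imaginary
parts are polynomials in \(t\) and \(f_1=1/(1+t^2)\). Each nonlinear neuron
is a polynomial in its preactivation and one value \(s(\xi+i\eta)\), where
\(\xi+i\eta\) is the preactivation or twice the preactivation. Thus
\(|\eta|\leq1\). For each such neuron in turn, adjoin the four functions
\[
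 e^{-\xi},\qquad \tan\frac\eta2,\qquad
 \frac1{1+\tan^2(\eta/2)},\qquad
 \frac1{1+2e^{-\xi}\cos\eta+e^{-2\xi}}.
\]
The functions \(\cos\eta\), \(\sin\eta\), and the real and imaginary parts
of \(s(\xi+i\eta)\) are polynomials in them. The derivative of each new
function is a polynomial in that function, the earlier ones, and \(t\).
Every neuron increases the degrees by at most a constant factor.
Khovanskii's theorem thus applies with \(r\leq4N+1\) and \(D\leq C^N\). We
apply it to \(\Re g-c\) for small regular values \(c\). It follows that
\(\Re g\) changes sign at most \(2n\) times on the circle, where
\(n=2^{O(N^2)}\) does not depend on \(x_0\).

\emph{3. Propagation of the error.}
Let \(M_j(r)\) be the maximum of \(|g|\) on the disc of radius \(r\) about
\(j\rho/4\). Lemma~\ref{lem:growth} and the inclusion of discs give
\[
 M_j(\rho/2)\leq2^{12n}M_j(\rho/8),\qquad
 M_{j+1}(\rho/8)\leq M_j(\rho/2).
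\]
In either half of the disc \(|x|<\rho/2\), the real diameter has harmonic
measure at least \(1/2\) at the points with \(|x|\leq\rho/8\). Since
\(|g|\leq\eps\) on that diameter, the two-constants theorem gives
\(M_0(\rho/8)^2\leq\eps M_0(\rho/2)\). Therefore
\(M_0(\rho/2)\leq2^{24n}\eps\), and
\[
 M_j(\rho/2)\leq2^{12n(j+2)}\eps .
\]
For \(j=\lceil12\Lambda/\rho\rceil\), the left-hand side is at least one
by \eqref{eq:far}. Hence
\(\log(1/\eps)\leq Cn\Lambda/\rho=2^{O(N^2)}\).

\emph{4. The activation \(\psi\).}
Replace each occurrence of \(\psi\) by either \(0\) or
\(\sqrt{1+t^2}-1\). This gives at most \(2^N\) analytic networks, and
step 1 applies to each of them. Consider an isolated real zero of a
preactivation in one of these networks, or an isolated zero of
\(\Re g-c\) on a circle as in step 2. Introduce the real and imaginary
parts of all neurons as unknowns. The two branches of each square root are
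distinct on the strip, so the zero becomes an isolated point of a real
algebraic set defined by quadratic equations in \(O(N)\) variables. A set
defined by quadratic equations in \(\R^l\) has at most \(2\cdot3^{l-1}\)
connected components \cite{Milnor}. Thus there are \(2^{O(N)}\) such
zeros.

It follows that the \(\psi\)-network agrees with one of the analytic
networks on a subinterval of \([-1,1]\) of length \(2^{-O(N)}\), and that
\(n=2^{O(N)}\) is admissible for this network. Repeat step 3 from the
midpoint of the subinterval, with \(\rho=2^{-O(N)}\) no larger than its
length. We obtain \(\log(1/\eps)\leq Cn\Lambda/\rho=2^{O(N)}\).
\end{proof}

Theorems~\ref{thm:product} and~\ref{thm:lower} prove \eqref{eq:main}. The
statement for \(\psi\) matches the upper bound of
\cite[Theorem~3.3]{HZ}.

\subsection{Networks with one hidden layer}

\begin{proposition}[Necessity of depth]
\label{prop:shallow}
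Let \(F(x)=c_0+cx+\sum_{j=1}^Nc_j\sigma(a_jx+b_j)\), with \(N\geq2\) and
all coefficients in \([-1,1]\). If \(|F(x)-x^2|\leq\eps\) on \([-1,1]\),
then \(\log(1/\eps)\leq CN^2\log N\).
\end{proposition}

\begin{proof}
Let \(\gamma=1\) for tanh and \(\gamma=1/2\) for SiLU. The function
\[
 G(z)=(F(z)-z^2)\prod_{j=1}^N\cosh\bigl(\gamma(a_jz+b_j)\bigr)
\]
is entire, and \(\log|G(z)|\leq CN(1+|z|)\). On \([-1,1]\) we have
\(|G|\leq C^N\eps\). Since \(|F(x)|\leq(N+1)(1+|x|)\) on \(\R\), we also
have \(|G(2N+3)|\geq1\). Choose \(r>1\) with \((r+1/r)/2=2N+3\). Apply
Hadamard's three-circles theorem to \(G((w+1/w)/2)\) with radii \(1\),
\(r\), and \(er\). It gives
\[
 0\leq\log(C^N\eps)+CN^2\log r .\qedhere
\]
\end{proof}

\section{Conclusion}

With bounded weights, the cost of multiplication for tanh, the sigmoid,
and SiLU lies between two fixed powers of \(\log\log(1/\eps)\). The upper
bound extends to every fixed elementary function. An exact identity of the
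activation turns multiplication into an inversion problem, and a weighted
sum over the iterates of the doubling map supplies the Newton corrections.
One hidden layer requires exponentially larger size.

The exact exponent in \eqref{eq:main} remains undetermined. The value
\(1/2\) comes from the quadratic exponent in Khovanskii's theorem.
Proposition~\ref{prop:rigidity} excludes one natural route to exponent
one, but it is not a lower bound on size. We also do not know whether tanh
attains a comparable rate without skip connections. Finally, we have found
no counterpart of \eqref{eq:intro-harmonic} for GELU, and the present
method gives no result for that activation.

\end{document}
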